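# The best fixed constraint in the minimization method for eigenproblems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimization method of Galligani, Ruggiero and Zanni minimizes $\|(A-\rho I)x\|$ subject to $d^*x=1$ for a sequence of shifts $\rho$, with $d$ fixed. We ask how well one vector $d$ can condition these problems for all shifts together. Let $\tau$ be the best lower bound on their smallest singular values that a fixed $d$ can ensure, and let $\delta$ be the best bound when $d$ may change with the shift.

For symmetric matrices $\tau=\delta$. For normal matrices of order $n$ with simple eigenvalues, the supremum of $(\delta/\tau)^2$ is $(\pi/\sqrt{12})\ln n+O(1)$. For every complex matrix of order $n\ge2$ with $\|A\|\le1$, allowing complex shifts and constraints,
$$\tau\ge c_n\,\delta^{\lfloor n^2/4\rfloor/(n-1)},$$
where $c_n>0$ depends only on $n$, and the exponent is optimal for every $n$. This is a sharp quantitative form of the theorem that a nonderogatory matrix has a cyclic vector.

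In the symmetric case we also find a fixed $d$ that is within a factor $2.03$ of the best constraint at every individual shift. No factor below $2$ works for all orders. All these vectors are constructed from spectral data of $A$.

**Keywords:** minimization method, LSE problem, conditioning, cyclic vector, distance to uncontrollability, derogatory matrix.

## 1 Introduction

Many iterative eigensolvers fix the scale of the unknown eigenvector by one linear equation. In the Minimization Method (MM) studied by Galligani, Ruggiero and Zanni ([4]), following work of Di Lena, Peluso and Piazza, this equation is the same at all steps. Given a shift $\rho$, one solves the equality constrained least squares (LSE) problem
$$\min_x\|(A-\rho I)x\|^2\quad\text{subject to}\quad d^*x=1,\tag{1}$$
and the Rayleigh quotient of the solution is the next shift. In [4] the matrix is real symmetric, but (1) makes sense for any complex matrix of order $n\ge2$. Throughout, norms are Euclidean or spectral, and shifts and vectors may be complex.

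A central concern of [4] is that the conditioning of (1) deteriorates near an eigenvalue. This does happen to the system $(A-\rho I)^2z=d$, which is one way of solving (1). The LSE problem itself is governed by
$$\sigma_d(\rho)=\min\{\|(A-\rho I)x\|:\ \|x\|=1,\ d^*x=0\},\tag{2}$$
the smallest singular value of the matrix left after eliminating the constraint. This number stays away from zero near a simple eigenvalue whose eigenvector is not orthogonal to $d$, as is familiar from the bordered systems of Newton's method ([8]). But $d$ has to be chosen before the shifts, and in general their limit, are known. *How well can a single constraint condition all the problems (1)?*

If $d$ could be changed at every step, the best value of (2) would be $s(\rho)$, the second smallest singular value of $A-\rho I$. We therefore compare
$$\tau=\max_{d\neq0}\ \min_{\rho}\ \sigma_d(\rho)\qquad\text{and}\qquad\delta=\min_\rho\ \max_{d\ne0}\ \sigma_d(\rho)=\min_\rho s(\rho).\tag{3}$$
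Clearly $\tau\le\delta$.

Both numbers have a meaning outside the MM. The number $\delta$ is the distance from $A$ to the derogatory matrices, which are those having an eigenspace of dimension at least two. The number $\min_\rho\sigma_d(\rho)$ is the distance from $A$ to the matrices having an eigenvector orthogonal to $d$. It is thus the distance to uncontrollability of $(A^*,d)$ when only the matrix is perturbed. The classical cyclic vector theorem says that $\tau>0$ if and only if $\delta>0$.

The distance to uncontrollability goes back to Paige ([7]) and Eising ([2]), and it has mostly been studied for a given pair. Close eigenvalues are known to be an obstruction for every choice of input: see [6] for the controllability Gramian, and [1] for an upper bound by the least gap in a quantum analogue. We know of no earlier lower bound for $\tau$ in terms of $\delta$, although a theorem of M. Riesz on polynomials (see [10]) can be read as one for symmetric matrices.

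In the next section we treat symmetric and normal matrices. Section 3 relates $\sigma_d$ to the inner solvers of [4]. Section 4 contains the main result, the exact exponent in the comparison of $\tau$ and $\delta$ for general matrices. In the last section three test problems, analysed exactly, prove the sharpness statements.

## 2 Well conditioned constraints for symmetric and normal matrices

Let $A$ be normal, with eigenvalues $\lambda_j$ and orthonormal eigenvectors $u_j$. Write $d=\sum\gamma_ju_j$ and $w_j=|\gamma_j|^2$. Then $s(\rho)$ is the distance from $\rho$ to the second nearest eigenvalue, counted with multiplicity, and
$$\delta=\tfrac12\min_{i\neq j}|\lambda_i-\lambda_j|.$$

Let $0<t<s(\rho)$. If no eigenvalue is at distance less than $t$ from $\rho$, then $\sigma_d(\rho)\ge t$ for every $d$. We omit this trivial case from the proofs below. Otherwise one of the numbers $a_j=|\lambda_j-\rho|^2-t^2$, say $a_i$, is negative and the others are positive. In this case
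$$\sigma_d(\rho)\ge t\iff\sum_{j=1}^n\frac{w_j}{|\lambda_j-\rho|^2-t^2}\le0.\tag{4}$$
Indeed, both sides are false if $w_i=0$. If $w_i>0$, we eliminate the $i$-th coordinate of $x=\sum x_ju_j$ by the constraint. The left side then says that
$$|a_i|\,\Big|\sum_{j\ne i}\bar\gamma_jx_j\Big|^2\le w_i\sum_{j\ne i}a_j|x_j|^2$$
for all values of the other coordinates. By the Cauchy–Schwarz inequality and its equality case, this means $|a_i|\sum_{j\ne i}w_j/a_j\le w_i$. Criterion (4) is a form of the secular equation of [5].

**Theorem 1.** *Let $A$ be real symmetric, with real orthonormal eigenvectors $u_1,\dots,u_n$.*

*(i) We have $\tau=\delta$, and the maximum defining $\tau$ is attained at $d=u_1+\dots+u_n$.*

*(ii) There is a real vector $d$ such that $\sigma_d(\lambda)\ge s(\lambda)/2$ at every eigenvalue $\lambda$, and $\sigma_d(\rho)\ge s(\rho)/2.03$ at every shift $\rho$.*

*(iii) Neither denominator in (ii) can be replaced by a constant smaller than $2$ and independent of $n$.*

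Part (iii) is proved in Section 5.

*Proof of (i) and (ii).* An imaginary part of $\rho$ adds $(\operatorname{Im}\rho)^2$ to both $\sigma_d^2$ and $s^2$, so real shifts suffice.

For (i) we may assume $\delta>0$. Let $0<t<\delta$ and $|\lambda_i-\rho|<t$. The intervals $J_j=(\lambda_j-\rho-t,\ \lambda_j-\rho+t)$ are disjoint, and $0\in J_i$. Hence
$$\sum_{j=1}^n\frac{2t}{(\lambda_j-\rho)^2-t^2}=\sum_{j\ne i}\int_{J_j}\frac{dy}{y^2}-\int_{\mathbb R\setminus J_i}\frac{dy}{y^2}\le0,$$
and (4) gives $\sigma_d(\rho)\ge t$. This inequality is in substance Riesz's theorem on the separation of zeros, in the form given in [10].

For (ii), by continuity and compactness of the unit sphere, we may assume $\lambda_1<\dots<\lambda_n$. Put $\mu_j=(\lambda_j+\lambda_{j+1})/2$ and define the weights by
$$m(y)=\frac{\prod_{j=1}^{n-1}(\mu_j-y)}{\prod_{j=1}^n(\lambda_j-y)}=\sum_{j=1}^n\frac{w_j}{\lambda_j-y}.\tag{5}$$
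They are positive by interlacing, and we take $d=\sum\sqrt{w_j}\,u_j$. This is the classical constraint with prescribed stationary values ([5]), here the midpoints of the gaps.

The function $m$ is positive on $(\mu_{i-1},\lambda_i)$ and negative on $(\lambda_i,\mu_i)$, where $\mu_0=-\infty$ and $\mu_n=+\infty$. Condition (4) becomes
$$m(\rho+t)\le m(\rho-t).\tag{6}$$
For $\rho=\lambda_i$ and $t=s(\lambda_i)/2$, the left side is nonpositive and the right side is nonnegative. This proves the first inequality.

Now let $e=0.03$, $\beta=2+e$, $t=s(\rho)/\beta$ and $|\lambda_i-\rho|<t$. The weights are invariant under real affine changes of variable, including reflection. We may therefore assume
$$\rho=0,\qquad t=1,\qquad\lambda_i=-\xi\ \text{ with }0\le\xi<1,\qquad|\lambda_j|\ge\beta\ \text{ for }j\ne i.$$
Then $\mu_{i-1}<-1$, so $m(-1)>0$. If $\mu_i\ge1$, then $m(1)\le0$ and (6) holds. There remains the case $(\beta-\xi)/2\le\mu_i<1$, in which $\xi>e$ and $m(1)>0$.

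Let $\ell(y)=\ln\frac{y+1}{y-1}$, which is positive, decreasing and convex for $y>1$. By (5),
$$\ln\frac{m(1)}{m(-1)}=\ln\frac{1-\xi}{1+\xi}+\ln\frac{1-\mu_i}{1+\mu_i}+S_++S_-,$$
where
$$S_+=\ell(\lambda_{i+1})+\sum_{i<j<n}\big[\ell(\lambda_{j+1})-\ell(\mu_j)\big]\le\ell(\beta),\qquad S_-=\sum_{1\le j<i}\big[\ell(|\mu_j|)-\ell(|\lambda_j|)\big].$$

Suppose $i>1$ and put $Q=|\lambda_{i-1}|\ge\beta$. By convexity, the term of $S_-$ with index $j<i-1$ is at most $\frac12[\ell(|\lambda_{j+1}|)-\ell(|\lambda_j|)]$. These bounds telescope, so
$$S_-\le\ell\Big(\frac{Q+\xi}2\Big)-\frac12\ell(Q)\le\ell\Big(\frac{\beta+\xi}2\Big)-\frac12\ell(\beta).$$
The second inequality holds because $\ell'$ is increasing, which makes the middle expression decreasing in $Q$. The final bound is positive, so it also holds for $i=1$.

Collecting terms, and using $\operatorname{artanh}'\ge1$, we obtain
$$\begin{aligned}\ln\frac{m(1)}{m(-1)}&\le\ln\frac{1-\xi}{1+\xi}+\ln\frac{4+e+\xi}{4+e-\xi}+\ln\frac{\xi-e}{\xi+e}+\frac12\ell(\beta)\\&\le-\frac{3\xi}2-\frac{2e}\xi+\frac12\ln3\ \le\ -2\sqrt{3e}+\frac12\ln 3.\end{aligned}$$
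Since $2\sqrt{3e}=0.6$ and $\frac12\ln3<0.55$, inequality (6) follows. ∎

The case of $p<n$ constraints, as in the general LSE problem of [4], reduces to that of one. Split the ordered eigenvalues into $p$ classes according to the index modulo $p$, and apply (i) in each of the corresponding invariant subspaces. A class with one member is simply removed by its constraint. This gives
$$\max_{\operatorname{codim}V=p}\ \min_\rho\ \min_{x\in V,\ \|x\|=1}\|(A-\rho I)x\|=\tfrac12\min_i(\lambda_{i+p}-\lambda_i).$$
The upper bound holds because every such $V$ contains a nonzero combination of $u_i,\dots,u_{i+p}$.

When the eigenvalues spread over the plane, a fixed constraint has a cost. Its size is determined by $\Delta=\pi/\sqrt{12}$, the density of the densest packing of equal discs.

**Theorem 2.** *The supremum of $(\delta/\tau)^2$ over the normal matrices of order $n$ with simple eigenvalues is $\Delta\ln n+O(1)$.*

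The lower bound is proved in Section 5.

*Proof of the upper bound.* Scale $A$ so that $\delta=1$, and take all $w_j=1$. Fix an eigenvalue $\lambda_i$, and let $2\le r_1\le\dots\le r_{n-1}$ be its distances from the others. The disc of radius $r_j+1$ about $\lambda_i$ contains $j+1$ nonoverlapping unit discs.

By a theorem of Fejes Tóth ([3], Chapter III), two or more nonoverlapping equal discs in a convex region cover at most the fraction $\Delta$ of its area. Thus $(r_j+1)^{-2}\le\Delta/(j+1)$. For $r\ge2$ we have
$$\frac1{r(r-1)}\le\frac1{(r+1)^2}+\frac{11}{(r+1)^3}.$$
It follows that
$$\sum_j\frac1{r_j(r_j-1)}\le\Delta\ln n+C_0$$
with an absolute constant $C_0\ge4$.

Put $t=(\Delta\ln n+C_0)^{-1/2}\le\frac12$ and let $|\rho-\lambda_i|<t$. In (4), the term belonging to $\lambda_i$ is at most $-t^{-2}$. The other denominators are at least $(r_j-t)^2-t^2\ge r_j(r_j-1)$. Hence (4) holds and $\tau\ge t$. ∎

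## 3 Practical application to the inner solvers

Let $\|d\|=1$, let $\rho$ not be an eigenvalue, and put $M=(A-\rho I)^*(A-\rho I)$. Three of the approaches to (1) in [4] lead to systems of the form
$$(M+\omega dd^*)z=\nu d,\qquad\omega\ge0,\quad\nu\ne0.\tag{7}$$
The squared system has $\omega=0$. The normal equations of the weighting method and of the Hestenes method have $\omega>0$.

Apply the conjugate gradient (CG) method to (7), starting from zero, without preconditioning and in exact arithmetic. Its $l$-th iterate $z_l$ minimizes
$$z^*Mz+\omega|d^*z|^2-2\operatorname{Re}(\bar\nu\,d^*z)$$
over the Krylov space $K_l(M+\omega dd^*,d)=K_l(M,d)$. The minimum is negative, so $d^*z_l\ne0$. The last two terms depend only on $d^*z$. Therefore $x_l=z_l/d^*z_l$ minimizes $x^*Mx$ over
$$\{x\in K_l(M,d):d^*x=1\}=d+K_{l-1}(\Pi M\Pi,\Pi Md),\qquad\Pi=I-dd^*.$$

Thus $x_l-d$ is a CG iterate for $\Pi M\Pi y=-\Pi Md$ on $d^\perp$, whatever $\omega$ and $\nu$ are. Simoncini and Eldén ([9]) found an equivalence of this kind for Rayleigh quotient iteration.

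On $d^\perp$ the spectrum of $\Pi M\Pi$ lies in $[\sigma_d(\rho)^2,\|A-\rho I\|^2]$. If $x(\rho)$ is the solution of (1), the standard CG estimate gives
$$\|(A-\rho I)(x_l-x(\rho))\|\le2\Big(\frac{\kappa-1}{\kappa+1}\Big)^{l-1}\|(A-\rho I)(d-x(\rho))\|,\qquad\kappa=\frac{\|A-\rho I\|}{\sigma_d(\rho)}.\tag{8}$$
Neither the small eigenvalue of $M$ nor the large weight $\omega$ appears in (8). For symmetric $A$ and the vector of Theorem 1(ii), adapting the constraint to each shift could reduce $\kappa$ by a factor of at most $2.03$.

Our vectors use spectral data, so they are benchmarks for practical choices. When a particular eigenvalue $\lambda_i$ of a normal matrix is the target, less is needed. A unit vector $x\perp d$ satisfies $|u_i^*x|^2\le1-|\gamma_i|^2$. Hence $\sigma_d(\rho)\ge|\gamma_i|\,s(\rho)$ whenever $\lambda_i$ is the eigenvalue nearest to $\rho$. This supports the choice of $d$ by inverse iteration in [4], as long as the shifts stay near the intended eigenvalue.

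## 4 The choice of the constraint for a general matrix

Put
$$\alpha_n=\frac{\lfloor n^2/4\rfloor}{n-1}=\max_{1\le j\le n-1}\frac{j(n-j)}{n-1}.$$

**Theorem 3.** *For every $n\ge2$ there is $c_n>0$ such that every complex matrix of order $n$ with $\|A\|\le1$ satisfies*
$$\tau\ge c_n\,\delta^{\alpha_n}.\tag{9}$$
*No smaller exponent has this property. In particular, $\delta/\tau$ is bounded on the nonderogatory matrices of order $n$ if and only if $n\le3$.*

The optimality of the exponent is proved in Section 5. To prove (9), we take a sufficiently general function $c^*(A-zI)^{-1}b$ and divide out its zeros near the spectrum, a standard operation in systems theory. Each division costs a factor $1/\delta$. On the other hand, a disc containing many such zeros must be small. The balance between these two effects produces $\alpha_n$.

Both $\tau$ and $\delta$ are Lipschitz functions of $A$, so we may assume that the eigenvalues are simple. Then $0<\delta\le1$. Put
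$$T=\delta^{\alpha_n},\qquad\chi(z)=\det(A-zI),\qquad N(z)=\operatorname{adj}(A-zI),\qquad R(z)=\frac{N(z)}{\chi(z)}.$$
We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $n$, and $X\asymp Y$ if also $Y\lesssim X$. For a closed disc $D$, let $\|p\|_D=\max_{z\in D}\|p(z)\|$.

We use three elementary facts.

(a) For a scalar or matrix polynomial $p$ of degree at most $n$, and a disc $D$ of centre $\zeta$ and radius $r$, Cauchy's estimates give $\|p\|_D\asymp\max_j\|p^{(j)}(\zeta)\|r^j$.

(b) If a scalar polynomial $p$ of degree at most $n$ has no zero at distance less than $a$ from $z$, then its factorization gives
$$|p(z')-p(z)|\le\big((1+|z'-z|/a)^n-1\big)\,|p(z)|\quad\text{for all }z'.$$

(c) Given matrices $M_i$ with $n$ columns, whose number is bounded in terms of $n$, there is a unit vector $b$ with $\|M_ib\|\gtrsim\|M_i\|$ for all $i$. Indeed, $\|M_ib\|\ge\|M_i\|\,|v_i^*b|$ for a leading right singular vector $v_i$. For a uniformly random unit vector $b\in\mathbb C^n$, the event $|v_i^*b|<\eta$ has probability at most $(n-1)\eta^2$.

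**Lemma.** *There are unit vectors $b,c$ such that the polynomial $h=c^*Nb$ satisfies*
$$\|h\|_D\asymp\|N\|_D\quad\text{for every disc $D$ centred at an eigenvalue},\tag{10}$$
*and*
$$\max\big(\|N(z)b\|,\ \|c^*N(z)\|\big)\gtrsim\|N(z)\|\quad\text{for every }z\in\mathbb C.\tag{11}$$

*Proof.* Let $Z$ consist of the eigenvalues of $A$ and the zeros of those entries of $N$ that do not vanish identically. Using (c) twice, choose unit vectors $b$ and then $c_0$ with
$$|c_0^*N^{(j)}(\zeta)b|\gtrsim\|N^{(j)}(\zeta)\|\qquad(\zeta\in Z,\ 0\le j<n).$$
The polynomial $h_0=c_0^*Nb$ is not zero and has at most $n-1$ zeros.

By (c) again, choose a unit vector $c$ with the same property as $c_0$ and, in addition, with $\|c^*N(\zeta)\|\ge\eta\|N(\zeta)\|$ at every zero $\zeta$ of $h_0$. Here $\eta\in(0,1]$ depends only on $n$. By (a),
$$\|h\|_D\asymp\|h_0\|_D\asymp\|N\|_D$$
for all discs centred in $Z$. This gives (10), and it gives (11) for $z\in Z$.

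Let $z\notin Z$ and $a=\operatorname{dist}(z,Z)$. Applying (b) to the entries of $N$, we find $\theta>0$, depending only on $n$, such that
$$\|N(z')-N(z)\|\le\tfrac\eta4\|N(z)\|\quad\text{for }|z'-z|\le\theta a.$$
If $h_0$ has a zero $\zeta$ within distance $\theta a$ of $z$, then
$$\|c^*N(z)\|\ge\eta\|N(\zeta)\|-\tfrac\eta4\|N(z)\|\ge\tfrac\eta2\|N(z)\|.$$
Otherwise, let $D$ be the disc of radius $a$ about a point of $Z$ nearest to $z$. By (b),
$$\|N(z)b\|\ge|h_0(z)|\gtrsim\|h_0\|_D\gtrsim\|N\|_D\ge\|N(z)\|.\qquad∎$$

*Proof of (9).* Put $f=c^*Rb=h/\chi$. At an eigenvalue $\lambda$ we have $N(\lambda)\ne0$, so $h(\lambda)\ne0$ by (10).

*Step 1: discs around the spectrum.* Consider the discs $D$ centred at an eigenvalue $\lambda$. The ratio $\|N\|_D/\|\chi\|_D$ is continuous in the radius. It tends to $\infty$ as the radius tends to $0$, and to $0$ as the radius tends to $\infty$. It therefore equals $1/T$ for some radius $r'$.

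The polynomial $\chi h$ has at most $2n-1$ zeros. Hence, for one of the radii $r=16^jr'$ with $0\le j<2n$, it has no zero in the annulus $r/4<|z-\lambda|<4r$. Assign to $\lambda$ the disc $D$ with this radius. By (a), $\|N\|_D/\|\chi\|_D\asymp1/T$. By (b) and (10),
$$|f(z)|\asymp\|R(z)\|\asymp1/T\quad\text{for }r/2\le|z-\lambda|\le r.\tag{12}$$

Select the largest assigned disc, discard the eigenvalues that it contains, and repeat with the remaining eigenvalues. We obtain a family of discs $D$, with centres $\lambda_D$ and radii $r_D$. Every eigenvalue lies within $r_D/4$ of some $\lambda_D$, and the empty annuli give
$$|\lambda_D-\lambda_{D'}|\ge4\max(r_D,r_{D'})\qquad(D\ne D').\tag{13}$$

Let $\frac12D$ be the concentric disc of half the radius. Outside the discs $\frac12D$, the resolvent is holomorphic and vanishes at infinity. By (12) and the maximum principle, $\|R(\rho)\|\lesssim1/T$ there. For these shifts $\sigma_d(\rho)\gtrsim T$, whatever $d$ is.

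*Step 2: a disc with many zeros is small.* Fix a selected disc $D$, of radius $r$. On its boundary $\|R(z)\|\gtrsim1$, while $\|R(z)\|\le1/(|z|-1)$ for $|z|>1$. Thus $r\lesssim1$.

Suppose that $D$ contains at least $j$ zeros of $h$, counted with multiplicity, where $1\le j\le n-1$. These zeros and the coefficients of $h$ are bounded in terms of $n$. So are the coefficients of the quotient of $h$ by the monic polynomial with these zeros. Hence $\|h\|_D\lesssim r^j$. Since $\|\chi\|_D\ge r^n$ and $\|h\|_D/\|\chi\|_D\asymp1/T$, we obtain $r^{n-j}\lesssim T$.

The definition of $\alpha_n$ gives $\delta^{-j}=T^{-j/\alpha_n}\le T^{-(n-1)/(n-j)}$. Therefore
$$r^{j-1}\delta^{-j}\lesssim T^{\frac{j-1}{n-j}}\,T^{-\frac{n-1}{n-j}}=\frac1T.\tag{14}$$

*Step 3: division by the zeros.* If $\zeta$ is not an eigenvalue and $c^*R(\zeta)y=0$, then
$$\|c^*R(\zeta)\|\,\|R(\zeta)y\|\le\|R(\zeta)\|\,\|y\|/\delta.\tag{15}$$
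To see this, take unit vectors $c',y'$. The determinant of the $2\times2$ matrix $[c,c']^*R(\zeta)[y,y']$ has modulus $|c^*R(\zeta)y'|\,|c'^*R(\zeta)y|$. It is at most $\|y\|$ times the product of the two largest singular values of $R(\zeta)$. These are $\|R(\zeta)\|$ and $1/s(\zeta)\le1/\delta$. Maximizing over $c'$ and $y'$ gives (15).

Distribute the zeros of $h$ in $D$, with multiplicity, between two monic polynomials $\psi$ and $\varphi$. A zero $\zeta$ goes to $\psi$ if $\|c^*N(\zeta)\|\ge\|N(\zeta)b\|$, and to $\varphi$ otherwise. By (11), $\|c^*R(\zeta)\|\gtrsim\|R(\zeta)\|$ at the zeros of $\psi$, and $\|R(\zeta)b\|\gtrsim\|R(\zeta)\|$ at the zeros of $\varphi$.

Let $\zeta_1,\dots,\zeta_k$ be the zeros of $\psi$, and put
$$\psi_j(z)=\prod_{i\le j}(z-\zeta_i),\qquad b_j=\psi_j(A)^{-1}b,$$
with $\psi_0=1$. The resolvent identity gives
$$(z-\zeta_j)R(z)b_j=R(z)b_{j-1}-b_j.\tag{16}$$
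We claim that $c^*Rb_j=f/\psi_j$ for $0\le j\le k$. This holds for $j=0$. If it holds for $j-1$, then $c^*b_j=c^*R(\zeta_j)b_{j-1}=0$, and (16) gives it for $j$.

We may therefore apply (15) with $\zeta=\zeta_j$ and $y=b_{j-1}$. This gives $\|b_j\|\lesssim\|b_{j-1}\|/\delta$, and so $\|b_j\|\lesssim\delta^{-j}$. Multiplying (16) by $\psi_{j-1}(z)$ and summing, we get
$$\psi(z)R(z)\psi(A)^{-1}b=R(z)b-\sum_{j=1}^k\psi_{j-1}(z)\,b_j.$$
By (12) and (14), every term on the right is $\lesssim1/T$ on $\partial D$. The same argument applies to row vectors, with $b,c$ interchanged and $\varphi$ in place of $\psi$. Hence, on $\partial D$,
$$\|\psi(z)R(z)\psi(A)^{-1}b\|\lesssim\frac1T,\qquad\|\varphi(z)\,c^*\varphi(A)^{-1}R(z)\|\lesssim\frac1T.\tag{17}$$

*Step 4: a constraint for one disc.* With $k'=\deg\varphi$, define
$$d_D^*=r^{k'}c^*\varphi(A)^{-1},\qquad v_D(z)=\frac{\varphi(z)\psi(z)}{r^{k'}f(z)}\,R(z)\psi(A)^{-1}b.$$
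The zeros of $\varphi$ lie within $r/4$ of the centre, so $|\varphi|\asymp r^{k'}$ on $\partial D$. By (12) and (17),
$$\|v_D(z)\|\lesssim1,\qquad\|d_D^*R(z)\|\lesssim1/T\qquad(z\in\partial D).\tag{18}$$

The function $v_D$ is holomorphic in $D$. Indeed, $\varphi\psi$ cancels the zeros of $f$, and the zeros of $1/f$ cancel the simple poles of $R$.

Let $\lambda\in D$ be an eigenvalue and let $P_\lambda$ be its spectral projector. Then $R(z)=P_\lambda/(\lambda-z)+O(1)$, and $c^*P_\lambda b\ne0$ because $h(\lambda)\ne0$. Since $P_\lambda$ has rank one,
$$v_D(\lambda)\,d_D^*P_\lambda=\frac{P_\lambda b\,c^*P_\lambda}{c^*P_\lambda b}=P_\lambda.$$
Thus $R-v_Dd_D^*R$ is also holomorphic in $D$. By (12), (18) and the maximum principle,
$$\|v_D(z)\|\lesssim1,\qquad\|R(z)-v_D(z)d_D^*R(z)\|\lesssim1/T\qquad(z\in D).\tag{19}$$

*Step 5: one constraint for all discs.* Define
$$d^*=\sum_D\sum_{\lambda\in D}d_D^*P_\lambda.$$
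This is nonzero, because $d^*P_\lambda=d_D^*P_\lambda\ne0$ for $\lambda\in D$.

Let $\rho\in\frac12D$ not be an eigenvalue. The residue theorem gives
$$(d_D-d)^*R(\rho)=\frac1{2\pi\mathrm i}\sum_{D'}\oint_{\partial D'}\frac{d_{D'}^*R(z)}{z-\rho}\,dz.$$
On each $\partial D'$ we have $|z-\rho|\ge r_{D'}/2$; for $D'\ne D$ this follows from (13). By (18), the right side is $\lesssim1/T$. Together with (19), this shows that
$$H=R(\rho)-v_D(\rho)\,d^*R(\rho)$$
satisfies $\|H\|\lesssim1/T$.

If $d^*x=0$, then $H(A-\rho I)x=x$. Hence $\sigma_d(\rho)\ge1/\|H\|\gtrsim T$. The bound extends to the eigenvalues by continuity, and all other shifts were treated in Step 1. ∎

## 5 Extremal test problems

We first derive a necessary condition. Let $A$ be normal with simple eigenvalues, let $0<t<2\delta$, and suppose that $\sigma_d(\lambda_i)\ge t$ for every $i$. By (4), all the weights are positive and
$$\sum_{j\ne i}\frac{w_j}{w_i}\,\frac{t^2}{|\lambda_j-\lambda_i|^2-t^2}\le1\quad\text{for every }i.$$
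Averaging over $i$ and using $w_j/w_i+w_i/w_j\ge2$, we obtain a condition that does not involve $d$:
$$\frac1n\sum_{i=1}^n\sum_{j\ne i}\frac{t^2}{|\lambda_j-\lambda_i|^2-t^2}\le1.\tag{20}$$

**Test problem 1: equally spaced eigenvalues.** Let $A=\operatorname{diag}(1,\dots,n)$, so that $s(\lambda_i)=1$ for all $i$. For fixed $t\in(\frac12,1)$, as $n\to\infty$, the left side of (20) tends to
$$2\sum_{k\ge1}\frac{t^2}{k^2-t^2}>2\sum_{k\ge1}\frac1{4k^2-1}=1.$$
For large $n$, therefore, every $d$ has $\sigma_d(\lambda_i)<t\,s(\lambda_i)$ at some eigenvalue. This proves Theorem 1(iii).

**Test problem 2: a hexagonal spectrum.** Take the hexagonal lattice in $\mathbb C$ with minimal distance $2$. Let $A$ be diagonal, with the $n$ lattice points nearest to the origin as eigenvalues. Then $\delta=1$.

A disc of radius $r$ contains $\Delta r^2+O(r+1)$ lattice points. Hence $L=\max|\lambda_i|$ equals $\sqrt{n/\Delta}+O(1)$. Every lattice point at distance less than $L-|\lambda_i|$ from $\lambda_i$ is an eigenvalue, so partial summation gives
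$$\sum_{j\ne i}|\lambda_j-\lambda_i|^{-2}\ge2\Delta\ln(1+L-|\lambda_i|)-O(1).$$

For each integer $k\ge1$, only $O(L)$ eigenvalues satisfy $k-1\le L-|\lambda_i|<k$. Moreover $\sum_{1\le k\le L}\ln(L/k)=O(L)$. The average of the right side over $i$ is therefore at least $2\Delta\ln L-O(1)=\Delta\ln n-O(1)$.

Taking $t=\tau$ in (20), we obtain $\tau^{-2}\ge\Delta\ln n-O(1)$. This completes the proof of Theorem 2.

**Test problem 3: a Jordan block with two scales.** Let $k=\lfloor n/2\rfloor$ and $0<\varepsilon<1$. Number the coordinates from $0$ to $n-1$, and define
$$(Ax)_{j-1}=a_jx_j\quad(1\le j\le n-1),\qquad(Ax)_{n-1}=0,$$
where $a_j=\varepsilon$ for $j\le k$ and $a_j=1$ for $j>k$. Then $\|A\|\le1$. We show that
$$\varepsilon/n\le\delta\le\varepsilon,\qquad\tau\le\sqrt2\,\varepsilon^{\alpha_n}.\tag{21}$$

First, $\delta\le s(0)=\varepsilon$. Given $\rho$, let $q$ be the number of indices $j$ with $a_j\le|\rho|$. Suppose $x_q=0$ and put $y=(A-\rho I)x$, so that $y_{j-1}=a_jx_j-\rho x_{j-1}$. Since the $a_j$ are nondecreasing,
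$$|x_j|\le|x_{j-1}|+\frac{|y_{j-1}|}\varepsilon\quad(j>q),\qquad|x_{j-1}|\le|x_j|+\frac{|y_{j-1}|}\varepsilon\quad(1\le j\le q).$$
Hence $|x_j|\le\sqrt n\,\|y\|/\varepsilon$ for every $j$, and $\|x\|\le n\|y\|/\varepsilon$. This gives $s(\rho)\ge\varepsilon/n$.

To bound $\tau$, let $v(\rho)$ have the components $v_j=\varepsilon^{\max(k-j,0)}\rho^j$. With $e_j$ denoting the coordinate vectors,
$$(A-\rho I)v(\rho)=-\rho^ne_{n-1},\qquad v_k(\rho)=\rho^k,\qquad v(0)=\varepsilon^ke_0.$$
Fix any $d\neq0$, and put $p(\rho)=d^*v(\rho)$ and $r=\varepsilon^{k/(n-1)}$.

If $p$ vanishes at a point $\rho$ with $|\rho|\le r$, the vector $v(\rho)$ shows that $\sigma_d(\rho)\le r^{n-k}$. Otherwise the minimum modulus principle gives a point $\rho$ with $|\rho|=r$ and $|p(\rho)|\le|p(0)|$. The vector
$$x=v(\rho)-\frac{p(\rho)}{p(0)}\,v(0)$$
is orthogonal to $d$, and
$$\|x\|\ge|x_k|=r^k,\qquad\|(A-\rho I)x\|^2\le r^{2n}+r^2\varepsilon^{2k}=2r^{2n}.$$
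In both cases $\min_\rho\sigma_d(\rho)\le\sqrt2\,r^{n-k}=\sqrt2\,\varepsilon^{\alpha_n}$. This proves (21).

Letting $\varepsilon\to0$ in (21) shows that the exponent in (9) cannot be lowered. For $n\ge4$ we have $\alpha_n>1$, so $\delta/\tau$ is unbounded. For $n=2,3$ we have $\alpha_n=1$, and (9) bounds $\delta/\tau$, which is invariant under scaling of $A$. This completes the proof of Theorem 3.

In conclusion, a well chosen fixed constraint loses nothing in the worst case for symmetric matrices, and at most a factor of order $\sqrt{\ln n}$ for normal ones. For general matrices the loss can be arbitrarily large from order four on. We have not determined the best constants $c_n$, nor the exact value in $[2,\,2.03]$ of the best constant for all shifts in Theorem 1(ii).
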